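# A Derivative-Free Method with Optimal Evaluation Complexity in Every Dimension for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz continuous, with a zero within a known distance $D$ of the initial point. Dai and Zhu gave a global convergence theorem, without a rate, for a derivative-free projection method for $F(x)=0$. We present a different derivative-free method that reaches $\|F(x)\|\le\varepsilon$ after $O(1+n\log(1+LD/(n\varepsilon)))$ evaluations of $F$. We prove that this order is optimal among deterministic methods for every $n$ and $\varepsilon$. If the difference quotients of $F$ lie in a fixed centered ellipsoid whose $i$th semi-axis is at most $Li^{-a}$, then $LD/\varepsilon$ can be replaced by $(LD/\varepsilon)^{1/(1+a)}$, with a constant depending on $a$. This is again optimal. The method is not given $L$, $a$ or the ellipsoid. Only evaluations of $F$ are counted: the method uses exact means and covariances of log-concave densities, and it is not a low-storage method.

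**Keywords:** nonlinear monotone equations; derivative-free method; separating hyperplane; global convergence; evaluation complexity

## 1. Introduction

We study the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. Such systems arise from smooth convex minimization, saddle point problems and fixed point problems for nonexpansive maps. We ask how many values of $F$ are needed to find $x$ with $\|F(x)\|\le\varepsilon$. Throughout, $D$ bounds the distance from the initial point to a solution, and $\kappa=LD/\varepsilon$. The relevant earlier methods fall into four groups.

The first group combines the hyperplane projection of Solodov and Svaiter [1] with spectral or conjugate gradient directions [2,3]. Dai and Zhu [4] use a modified Hestenes–Stiefel direction. Their main result, Theorem 3 of [4], states that $\liminf_k\|F(x_k)\|=0$, so that the method stops for every $\varepsilon>0$. It gives no bound on the cost. For related methods, convergence is also known without Lipschitz continuity; see, for example, [5].

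The second group uses anchoring. Following the nearly optimal method of Diakonikolas [6], Yoon and Ryu [7] and Lee and Kim [8] obtained the bound $O(\kappa)$. Recent extensions include [9,10]. This order is optimal when the dimension is at least proportional to the number of evaluations [7,11].

The third group consists of cutting-plane methods, such as the center-of-gravity method [12–14]. The standard volume argument gives $O(n\log\kappa)$ evaluations for $\kappa\ge2$. See [15] for variational inequalities and [16] for fixed points. The best bound for (1) known to us is therefore $O(\min\{\kappa,n\log\kappa\})$.

The fourth group exploits the spectrum. On linear systems, the conjugate gradient method and GMRES benefit from decaying singular values [17,18]. For nonlinear monotone equations, Jiang and Mokhtari [19] obtained improved quasi-Newton rates, assuming a Lipschitz continuous Jacobian.

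This paper makes two contributions. First, under the hypotheses of [4] and with $D$ given, we replace convergence without a rate by the bound

$$O\big(1+n\log(1+\kappa/n)\big),$$

and we prove a matching lower bound for all deterministic methods. The new bound is never of larger order than $1+\min\{\kappa,n\log(1+\kappa)\}$. It is smaller by an unbounded factor when $\kappa/n\to\infty$ and $\kappa=n^{1+o(1)}$. For example, at $\kappa=n\log n$ it is $n\log\log n$ instead of $n\log n$.

Second, we extend the benefit of decaying singular values to nonlinear, nondifferentiable maps. Under condition (A3) below, with decay exponent $a\ge0$, the same method needs

$$O_a\big(1+n\log(1+\kappa^{1/(1+a)}/n)\big) \tag{2}$$

evaluations, and this is also optimal for deterministic methods. In particular, it needs $O_a(1+\kappa^{1/(1+a)})$ evaluations in every dimension. For $a>0$ this improves on the dimension-free bound $O(\kappa)$ by a power of $\kappa$. The case $a=0$ is exactly Lipschitz continuity.

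Several ingredients are borrowed. The trial point and its separating hyperplane come from [1,20], and the use of centroids from [12,13]. Comparing a Gaussian prior with a narrow Gaussian is the technique of Kakade and Ng [21]. Our error estimate is an accuracy certificate in the sense of [15]. The outer loop is recursive, or accumulative, regularization [22–24]. The nested cubes in the lower bound go back to [14]. To our knowledge, the new ingredients are the two-hyperplane update (5), which adapts to the unknown ellipsoid, and the operator of Lemma 5, which turns nested cubes into a Lipschitz monotone equation.

Section 2 describes the method and proves its sufficient decrease property. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Algorithm and the Sufficient Decrease Property

We work under the following hypotheses. Norms without subscripts are Euclidean or spectral.

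**Assumption 1.**

- **(A1)** $F$ is monotone.
- **(A2)** $F$ has a zero $x^*$ with $\|x_0-x^*\|\le D$, where $x_0$ is the initial point and $D>0$.
- **(A3)** There are $L>0$, $a\ge0$ and a symmetric positive semidefinite matrix $P$, with eigenvalues $\lambda_i\le Li^{-a}$ for $i=1,\dots,n$, such that for all $x,y$,
$$F(x)-F(y)=Pw\quad\text{for some } w \text{ with } \|w\|\le\|x-y\|.$$

Condition (A3) implies that $F$ is $L$-Lipschitz. Conversely, every $L$-Lipschitz map satisfies it with $a=0$ and $P=LI$. By polar decomposition, it holds for an affine map whose matrix has singular values at most $Li^{-a}$. It also holds for $F(x)=A^T\Phi(Ax)-f$, with $\Phi$ monotone and 1-Lipschitz, if the singular values of $A$ satisfy $\|A\|\sigma_i(A)\le Li^{-a}$. In that case take $P=\|A\|(A^TA)^{1/2}$.

**Remark 1.** The projection step of [1,4] has to be changed to obtain (2). Suppose that the trial points satisfy $\|z_k-x_k\|\le c\|F(x_k)\|$ for a fixed $c$, as asserted in the convergence proof of [4]. Let $F$ be $3\varepsilon/D$ times a right-angle rotation of the plane, and let $\|x_0\|=D$. The separating hyperplane is the line through $0$ and $z_k$. Projection onto it gives $\|x_{k+1}\|^2\ge(1-9c^2\varepsilon^2/D^2)\|x_k\|^2$. Hence at least of order $\varepsilon^{-2}$ iterations are needed as $\varepsilon\to0$.

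Our inner iteration is applied to maps of the form $G(x)=F(x)+\mu x+v$, with $\mu>0$ and $v\in\mathbb R^n$. Such a map is continuous and $\mu$-strongly monotone, so it has a unique zero. The iteration maintains a probability density $\pi_k$ on $\mathbb R^n$. Let $x_k$ be its mean and $H_k$ its covariance matrix, and put

$$\|y\|_k=(y^TH_ky)^{1/2},\qquad g_k=G(x_k),\qquad \theta=10^{-3},\qquad\gamma=10^{-5}.$$

Each iteration has two steps. The first computes a trial point:

$$d_k=-H_kg_k,\qquad z_k=x_k+\frac{d_k}{16\|g_k\|_k},\qquad y_k=G(z_k)-g_k. \tag{3}$$

By monotonicity, the zero of $G$ satisfies

$$g_k^T(x-x_k)\le0,\qquad G(z_k)^T(x-z_k)\le0. \tag{4}$$

The second step reweights the density with these two hyperplanes. With $\eta_k=\theta/(\|g_k\|_k+\|y_k\|_k)$, set

$$\ell_k(x)=\eta_k\Big[g_k^T(x-x_k)+\max\big\{g_k^T(x-x_k),\,G(z_k)^T(x-z_k)\big\}\Big],\qquad \pi_{k+1}\propto\pi_ke^{-\ell_k}. \tag{5}$$

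**Algorithm 1: Localization.**

- **Step 0.** Take $G$, $\mu$, a point $u$, a radius $R>0$ and an integer $b\ge1$. Put $s^2=2R^2/(\gamma b)$. Let $\pi_1$ be the Gaussian density $\mathcal N(u,s^2I)$, and set $k=1$.
- **Step 1.** Compute $x_k$, $H_k$ and $g_k$. If $g_k=0$, return $(u^+,R^+)=(x_k,0)$.
- **Step 2.** Compute $z_k,y_k$ by (3) and $\pi_{k+1}$ by (5). If $k<b$, increase $k$ by one and go to Step 1.
- **Step 3.** Put $\bar\eta_k=\eta_k/\sum_{i=1}^b\eta_i$. Let $S$ be the set of points $x$ that satisfy $\|x-u\|\le R$ and (4) for $k=1,\dots,b$. Return
$$u^+=\sum_{k=1}^b\bar\eta_kx_k,\qquad R^+=\Big(\frac1\mu\max_{x\in S}\sum_{k=1}^b\bar\eta_k\,g_k^T(x_k-x)\Big)^{1/2}.$$

Each $\ell_k$ is convex and grows at most linearly. Thus each $\pi_k$ is positive and log-concave, has finite moments, and has a positive definite covariance matrix. Algorithm 1 uses at most $2b$ evaluations of $F$.

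The complete method calls Algorithm 1 with increasing regularization and decreasing budgets.

**Algorithm 2: The derivative-free method.**

- **Step 0.** Take $x_0$, $D$ and $\varepsilon>0$. Set $N=1$.
- **Step 1.** Set $j=0$, $u_0=x_0$, $R_0=D$, $\mu_0=\varepsilon/(16D)$ and $G_0(x)=F(x)+\mu_0(x-u_0)$.
- **Step 2.** Put $b_j=N/2^j$. Run Algorithm 1 on $(G_j,\mu_j,u_j,R_j,b_j)$ to obtain $(u_{j+1},R_{j+1})$.
- **Step 3.** If $\|F(u_{j+1})\|\le\varepsilon$, stop.
- **Step 4.** If $R_{j+1}>R_j/2$ or $b_j=1$, double $N$ and go to Step 1. Otherwise put
$$\mu_{j+1}=\frac{\mu_jR_j}{2R_{j+1}},\qquad G_{j+1}(x)=G_j(x)+(\mu_{j+1}-\mu_j)(x-u_{j+1}),$$
increase $j$ by one and go to Step 2.

We call the work done with one value of $N$ a *pass*. Lemma 3 will show that Algorithm 2 is well defined. We need the following known facts.

**Lemma 1.**

*(i) (See [25], Section 5.) Linear images of log-concave random vectors are log-concave. A real log-concave random variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|X|>t)\le e^{1-t}$ for $t\ge0$.*

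*(ii) (Brascamp and Lieb [26].) A density proportional to $\exp(-\|x-u\|^2/(2s^2)-V(x))$, with $V$ convex, has covariance matrix at most $s^2I$.*

In (i), the density bound gives $\mathbb E|X|\ge\int_0^{1/2}(1-2t)\,dt=1/4$. Since $\mathbb EX=0$, it follows that $\mathbb EX_+\ge1/8$, where $t_+=\max\{t,0\}$.

The next theorem plays the role that sufficient descent plays in [4]. Every iteration removes a fixed fraction of the mass, whatever the values of $G$ are.

**Theorem 1.** *If $g_k\ne0$, then $\int e^{-\ell_k(x)}\pi_k(x)\,dx\le e^{-\gamma}$.*

**Proof.** Let $x$ have density $\pi_k$. Put

$$Y=g_k^T(x-x_k),\qquad W=y_k^T(x-x_k),\qquad\beta=G(z_k)^T(x_k-z_k).$$

The variables $Y$ and $W$ are centered and log-concave, with standard deviations $\sigma=\|g_k\|_k>0$ and $\omega=\|y_k\|_k$. By (5),

$$\ell_k(x)=\eta_k\big[2Y+(W+\beta)_+\big]. \tag{6}$$

By (3), $\beta=(\sigma^2+y_k^TH_kg_k)/(16\sigma)$. The Cauchy–Schwarz inequality therefore gives

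$$(\sigma-\omega)/16\le\beta\le(\sigma+\omega)/16.$$

We obtain two lower bounds:

$$\mathbb E(W+\beta)_+\ge\beta\ge\frac{\sigma-\omega}{16},\qquad \mathbb E(W+\beta)_+\ge\mathbb EW_+-\frac\omega{16}\ge\frac\omega{16}.$$

Adding the first to twice the second yields $\mathbb E(W+\beta)_+\ge(\sigma+\omega)/48$. Hence $\mathbb E\ell_k\ge\theta/48$.

Next, $|\ell_k|\le\theta(2U+1/16)$, where $U=(|Y|+|W|)/(\sigma+\omega)$. The variable $U$ is a convex combination of $|Y|/\sigma$ and $|W|/\omega$, the latter being omitted if $\omega=0$. By Lemma 1(i), each of these is stochastically dominated by $1$ plus a standard exponential variable. The function $t\mapsto t^2e^{\theta t}$ is convex and increasing on $[0,\infty)$, so

$$
\begin{aligned}
\mathbb E\,\ell_k^2e^{|\ell_k|}&\le\theta^2\int_0^\infty\Big(2t+\frac{33}{16}\Big)^2e^{\theta(2t+33/16)}e^{-t}\,dt\\
&\le\theta^2\,\frac{e^{33\theta/16}}{(1-2\theta)^3}\Big(8+\frac{33}4+\frac{1089}{256}\Big)\le21\theta^2.
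\end{aligned}
$$

Finally, $e^{-t}\le1-t+t^2e^{|t|}/2$ for all real $t$. Thus

$$\mathbb Ee^{-\ell_k}\le1-\theta/48+21\theta^2/2\le1-\gamma\le e^{-\gamma}.\qquad\square$$

## 3. Global Convergence Analysis

Assumption 1 holds throughout this section. Define

$$A_a=\frac1{16\gamma}\Big(\frac{4(1+a)}\gamma\Big)^a,$$

and let $B$ be the smallest power of two with $B\ge2\cdot4^{2+a}A_a$. Both constants depend only on $a$, and the algorithms use neither.

We first estimate the contraction achieved by Algorithm 1.

**Lemma 2.** *Suppose that the zero $p$ of $G$ satisfies $\|p-u\|\le R$. Then Algorithm 1 is well defined, $\|u^+-p\|\le R^+$, and*

$$\Big(\frac{R^+}R\Big)^2\le A_a\Big(\frac{L}{\mu b^{1+a}}+\frac1b\Big)e^{-\gamma b/(4n)}. \tag{7}$$

**Proof.** If some $g_k$ vanishes, then $u^+=p$ and $R^+=0$. Suppose that none does. The set $S$ is compact and contains $p$. Convexity of the squared norm and strong monotonicity give

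$$\mu\|u^+-p\|^2\le\sum_k\bar\eta_k\,\mu\|x_k-p\|^2\le\sum_k\bar\eta_k\,g_k^T(x_k-p)\le\mu(R^+)^2.$$

It remains to prove (7). By (5) and Theorem 1,

$$\int\exp\Big(-\sum_{k=1}^b\ell_k\Big)\pi_1\,dx=\prod_{k=1}^b\int e^{-\ell_k}\pi_k\,dx\le e^{-\gamma b}.$$

For any nondegenerate Gaussian density $\rho$, Jensen's inequality then gives

$$\gamma b\le\int\rho\log\frac\rho{\pi_1}\,dx+\sum_{k=1}^b\int\ell_k\,\rho\,dx. \tag{8}$$

We now choose $\rho$. Put

$$r=\frac{\gamma b}{4(1+a)},\qquad\tau=Lr^{-a},\qquad\zeta=e^{-\gamma b/(4n)}.$$

Let $Q$ be the symmetric matrix with the same eigenvectors as $P$ and with eigenvalues $q_i=\zeta\tau/\max\{\tau,\lambda_i\}$. Then $0<q_i\le\zeta\le1$ and $\|QP\|\le\zeta\tau$. Since $\lambda_i/\tau\le(r/i)^a$,

$$\sum_{i=1}^n\log\frac1{q_i}\le\frac{\gamma b}4+a\sum_{1\le i<r}\log\frac ri\le\frac{\gamma b}4+a\int_0^r\log\frac rt\,dt=\frac{\gamma b}4+ar\le\frac{\gamma b}2.$$

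Fix $\bar x\in S$, and let $\rho=\mathcal N(\bar x,s^2Q^2)$. The formula for the relative entropy of two Gaussians gives

$$\int\rho\log\frac\rho{\pi_1}\,dx=\frac{\|\bar x-u\|^2}{2s^2}+\sum_{i=1}^n\Big(\frac{q_i^2-1}2+\log\frac1{q_i}\Big)\le\frac{\gamma b}4+\frac{\gamma b}2.$$

Consequently, (8) implies

$$\sum_{k=1}^b\int\ell_k\,\rho\,dx\ge0. \tag{9}$$

We bound each term from above. By (6), for every vector $\xi$,

$$\ell_k(\bar x+\xi)\le\ell_k(\bar x)+\eta_k\big[2g_k^T\xi+(y_k^T\xi)_+\big].$$

Take $\xi\sim\mathcal N(0,s^2Q^2)$. The term $g_k^T\xi$ has mean zero, and $\mathbb E(y_k^T\xi)_+=s\|Qy_k\|/\sqrt{2\pi}$. Also, $\ell_k(\bar x)\le\eta_kg_k^T(\bar x-x_k)$, because $\bar x$ satisfies (4). Therefore

$$\int\ell_k\,\rho\,dx\le\eta_k\Big[g_k^T(\bar x-x_k)+\frac s2\|Qy_k\|\Big]. \tag{10}$$

Lemma 1(ii) gives $\|H_k\|\le s^2$, so $\|z_k-x_k\|\le s/16$ by (3). By (A3), $y_k=Pw+\mu(z_k-x_k)$ for some $w$ with $\|w\|\le s/16$. Hence

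$$\|Qy_k\|\le\zeta(\tau+\mu)s/16.$$

Substituting this in (10) and using (9), we find

$$\sum_k\bar\eta_k\,g_k^T(x_k-\bar x)\le\frac{\zeta(\tau+\mu)s^2}{32}=\frac{\zeta(\tau+\mu)R^2}{16\gamma b}.$$

Maximize over $\bar x\in S$, divide by $\mu R^2$, and insert the values of $\tau$ and $\zeta$. This gives (7). $\square$

The next lemma converts a small radius into a small residual.

**Lemma 3.** *Algorithm 2 is well defined. In every pass, the zero $p_j$ of $G_j$ satisfies $\|p_j-u_j\|\le R_j$. Moreover, if $R_{j+1}\le R_j/2$, then*

$$\|F(u_{j+1})\|\le LR_{j+1}+\varepsilon/2. \tag{11}$$

**Proof.** Let $T$ be monotone with a zero $p$, let $\nu>0$, and suppose that $T(p')+\nu(p'-u)=0$. Monotonicity gives $(u-p')^T(p'-p)\ge0$. Thus $\|p'-u\|^2\le(p'-u)^T(p-u)$, and so

$$\|p'-u\|\le\|p-u\|. \tag{12}$$

With $T=F$ and $p=x^*$, this proves $\|p_0-u_0\|\le R_0$.

Suppose now that the pass has reached index $j$, and that $\|p_i-u_i\|\le R_i$ for all $i\le j$. Lemma 2 gives $\|u_{i+1}-p_i\|\le R_{i+1}$ for $i\le j$. By Step 4, the $\mu_i$ are nondecreasing, $R_{i+1}\le R_i/2$ for $i<j$, and

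$$\mu_iR_i=2^{-i}\varepsilon/16\qquad(i\le j). \tag{13}$$

If also $R_{j+1}\le R_j/2$, then

$$\|u_{j+1}-u_i\|\le\sum_{t=i}^j(R_t+R_{t+1})\le3R_i\qquad(i\le j).$$

With $\mu_{-1}=0$, we have $G_j(x)=F(x)+\sum_{i=0}^j(\mu_i-\mu_{i-1})(x-u_i)$. This map is $(L+\mu_j)$-Lipschitz and vanishes at $p_j$. Hence

$$\|F(u_{j+1})\|\le(L+\mu_j)R_{j+1}+3\sum_{i=0}^j\mu_iR_i\le LR_{j+1}+\frac\varepsilon{32}+\frac{3\varepsilon}8,$$

which proves (11). In particular, the method stops at Step 3 if $R_{j+1}=0$, so Step 4 never divides by zero.

If the pass continues, then $\|p_{j+1}-u_{j+1}\|\le\|p_j-u_{j+1}\|\le R_{j+1}$. This follows from (12) with $T=G_j$ when $\mu_{j+1}>\mu_j$, and it is immediate when $\mu_{j+1}=\mu_j$. The induction is complete. $\square$

We can now identify a pass in which the method must stop.

**Lemma 4.** *Let $N\ge2B$ be a power of two such that*

$$(N/B)^{1+a}\,e^{\gamma N/(12n)}\ge16\kappa. \tag{14}$$

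*Then Algorithm 2 stops during or before the pass with this $N$, after fewer than $12N$ evaluations of $F$ in total.*

**Proof.** A pass with budget $N$ uses at most $\sum_j(2b_j+1)<6N$ evaluations. All passes up to and including it therefore use fewer than $12N$.

Suppose that this pass is reached and that the method does not stop in it. Define

$$\Lambda=e^{\gamma N/(12n)},\qquad t_j=\mu_jb_j^{1+a}/L,\qquad\delta_j=R_{j+1}/R_j.$$

By Lemmas 2 and 3, and by Step 4 whenever the pass continues,

$$\delta_j^2\le A_a\Big(\frac1{t_j}+\frac1{b_j}\Big)e^{-\gamma b_j/(4n)},\qquad t_{j+1}=\frac{t_j}{2^{2+a}\delta_j}. \tag{15}$$

Condition (14) says that $t_0\ge B^{1+a}/\Lambda$. Since $b_0=N\ge B$ and $\Lambda\ge1$,

$$\delta_0^2\le A_a\,\frac{\Lambda+1}B\,\Lambda^{-3}\le4^{-(2+a)}\Lambda^{-2}.$$

So the pass continues, with $t_1\ge\Lambda t_0\ge B^{1+a}$ and $b_1\ge B$.

If $t_j\ge B^{1+a}$ and $b_j\ge B$, then (15) gives $\delta_j^2\le2A_a/B\le4^{-(2+a)}$. Thus the pass continues again, and $t_{j+1}\ge t_j$. By induction it reaches an index $j\ge1$ with $b_j=B$, $t_j\ge B^{1+a}$ and $\delta_j\le1/2$.

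At this index $\mu_j\ge L$, so (13) gives $R_{j+1}\le\varepsilon/(32L)$. By (11), $\|F(u_{j+1})\|\le\varepsilon$. The method therefore stops, a contradiction. $\square$

The following is the main theorem.

**Theorem 2.** *Under Assumption 1, Algorithm 2 returns a point $x$ with $\|F(x)\|\le\varepsilon$ after at most $C_a(1+\Psi)$ evaluations of $F$, where $C_a$ depends only on $a$ and*

$$\Psi=n\log\Big(1+\frac Kn\Big),\qquad K=\Big(\frac{LD}\varepsilon\Big)^{1/(1+a)}. \tag{16}$$

*In particular, for every $L$-Lipschitz monotone map satisfying (A2), it uses $O(1+n\log(1+LD/(n\varepsilon)))$ evaluations, with an absolute constant.*

**Proof.** Let $C'=\max\{32B,\,12(1+a)/\gamma\}$, and let $N$ be the smallest power of two with $N\ge\max\{2B,C'\Psi\}$. To verify (14), it is enough to show that

$$\frac NB\exp\Big(\frac{\gamma N}{12(1+a)n}\Big)\ge16K.$$

If $K\le n$, then $\Psi\ge K\log2\ge K/2$, so $N/B\ge16K$. If $K>n$, then $\Psi\ge n/2$, so $N/B\ge16n$, and the exponential factor is at least $e^{\Psi/n}\ge K/n$. The inequality holds in both cases. By Lemma 4, the number of evaluations is less than $12N\le24C'(1+\Psi)$. $\square$

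**Remark 2.** Algorithm 2 does not use $L$, $a$ or $P$. Theorem 2 therefore holds simultaneously for all triples $(L,a,P)$ for which (A3) is true. Lemma 4 can also be read as a rate: $12N$ evaluations suffice whenever $N\ge2B$ is a power of two and

$$\varepsilon\ge16B^{1+a}\,\frac{LD}{N^{1+a}}\,e^{-\gamma N/(12n)}. \tag{17}$$

## 4. Worst-Case Problems

We report no numerical experiments. Instead, we construct problems showing that no deterministic method can improve the order in Theorem 2. The construction uses the increments of a running maximum. For $v\in\mathbb R^T$, define

$$M_0(v)=0,\qquad M_k(v)=\max\{0,v_1,\dots,v_k\},\qquad\Gamma_k(v)=M_k(v)-M_{k-1}(v).$$

The map $\Gamma=(\Gamma_1,\dots,\Gamma_T)$ has nonnegative entries, and $\Gamma(v)=0$ if all $v_k\le0$.

**Lemma 5.** *For all $v,v'\in\mathbb R^T$,*

$$(\Gamma(v)-\Gamma(v'))^T(v-v')\ge\tfrac12\|\Gamma(v)-\Gamma(v')\|^2,\qquad\Gamma(v)^Tv\ge\tfrac12M_T(v)^2. \tag{18}$$

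*In particular, $\Gamma$ is monotone and 2-Lipschitz.*

**Proof.** Put $w=v-v'$ and $v(t)=v'+tw$. Split $[0,1]$ into finitely many intervals, inside each of which all $v_k(t)$ and all $v_k(t)-v_l(t)$ have constant sign (possibly zero). On such an interval, the indices $k_1<\dots<k_r$ with $v_k(t)>M_{k-1}(v(t))$ are fixed.

With the convention $v_{k_0}(t)=w_{k_0}=0$, we have $\Gamma_{k_i}(v(t))=v_{k_i}(t)-v_{k_{i-1}}(t)$. All other entries vanish. Writing $\dot\Gamma$ for the derivative of $\Gamma(v(t))$, we get

$$w^T\dot\Gamma=\sum_{i=1}^rw_{k_i}(w_{k_i}-w_{k_{i-1}})=\tfrac12w_{k_r}^2+\tfrac12\|\dot\Gamma\|^2.$$

Since $\Gamma$ is continuous, integration over $[0,1]$ and Jensen's inequality prove the first claim.

If $\Gamma_k(v)>0$, then $v_k=M_k(v)$. Hence

$$\Gamma(v)^Tv=\sum_k(M_k-M_{k-1})M_k\ge\tfrac12\sum_k(M_k^2-M_{k-1}^2)=\tfrac12M_T^2.\qquad\square$$

A *deterministic method* chooses each evaluation point as an arbitrary function of the values of $F$ already seen. It may also know $n,x_0,L,a,P,D$ and $\varepsilon$. We count its output among the evaluation points, which costs at most one extra evaluation.

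**Theorem 3.** *Let $n,N\ge1$, $a\ge0$ and $L,D>0$, and put $m=\min\{n,N\}$. For every deterministic method there is a map $F$ that satisfies Assumption 1 with $P=\operatorname{diag}(Li^{-a})$ and has*

$$\|F(x)\|>\frac{LD}{43\,m^{1+a}}\,16^{-\lfloor(N-1)/m\rfloor} \tag{19}$$

*at each of the first $N$ evaluation points. Consequently, a deterministic method that reaches $\|F(x)\|\le\varepsilon$ on all such maps needs at least $(1+\Psi)/44$ evaluations in the worst case, with $\Psi$ as in (16).*

**Proof.** After a translation, assume that $x_0=0$. Divide the evaluations into rounds $j=0,\dots,J-1$ of $m$ evaluations each, where $J=\lceil N/m\rceil$. Add arbitrary evaluations at the end if necessary. Put

$$h_j=\frac{3D}{4\sqrt m}\,4^{-j},\qquad c^0=0\in\mathbb R^m.$$

Below, $\|\cdot\|_\infty$ refers only to the first $m$ coordinates.

*Construction.* We build points $c^1,\dots,c^J\in\mathbb R^m$ and a list of affine functions $f_1,f_2,\dots$. Suppose that the method asks for the value at $x$ in round $j$. Among the indices $i\le m$ not yet used in this round, choose one that maximizes $|x_i-c_i^j|$. Define $c_i^{j+1}=c_i^j\pm h_j$, with the sign chosen so that

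$$|x_i-c_i^{j+1}|=|x_i-c_i^j|+h_j.$$

Append to the list the two functions

$$\xi\mapsto2^{-j}\big(\pm(\xi_i-c_i^{j+1})-h_j/3\big).$$

With $f=(f_1,f_2,\dots)$ denoting the current list, answer

$$\frac{3L}{16m^a}\sum_k\Gamma_k(f(x))\,\nabla f_k. \tag{20}$$

After the last round, define $F$ by (20) using the complete list, which has $T=2mJ$ entries. Write $F=\frac{3L}{16m^a}F_0$, where $F_0(x)=V^T\Gamma(f(x))$ and $V$ has rows $\nabla f_k^T$.

*The map is admissible.* We have $\|V\|^2\le2\sum_{j\ge0}4^{-j}=8/3$. By Lemma 5, $F_0$ is monotone and $(16/3)$-Lipschitz. So $F$ is monotone and $Lm^{-a}$-Lipschitz, and its values are supported on the first $m$ coordinates. This proves (A1) and (A3).

Summing the geometric sequence $h_j$ gives

$$\|c^{j'}-c^{j+1}\|_\infty\le h_j/3\qquad(j'\ge j+1). \tag{21}$$

Thus every $f_k$ is nonpositive at $x^*=(c^J,0)$, and $F(x^*)=0$. Also $\|x^*\|\le\frac43h_0\sqrt m=D$. This proves (A2).

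*The answers are values of $F$.* Let $x$ be evaluated in round $j$, let $i$ be the index chosen for it, and put $X=\|x-c^{j+1}\|_\infty$. Every index $i'$ chosen later in that round satisfies

$$|x_{i'}-c_{i'}^{j+1}|\le|x_{i'}-c_{i'}^j|+h_j\le|x_i-c_i^{j+1}|.$$

So $X$ is attained at $i$ or at an index chosen earlier in the round, and $X\ge h_j$. When the answer is given, the list therefore already contains a function whose value at $x$ is

$$2^{-j}(X-h_j/3)\ge\tfrac23\,2^{-j}X. \tag{22}$$

No later function of round $j$ has a larger value at $x$. By (21), every function of a later round has value at most $2^{-j-1}(X+h_j/3)\le\frac23\,2^{-j}X$ at $x$. Hence all later entries of $\Gamma(f(x))$ vanish. Appending functions does not change the earlier entries, so the answer (20) equals $F(x)$.

*The residuals are large.* Since $\Gamma\ge0$ and $f(x^*)\le0$, inequalities (18) and (22) give

$$F_0(x)^T(x-x^*)=\Gamma(f(x))^T\big(f(x)-f(x^*)\big)\ge\tfrac12M_T(f(x))^2\ge\tfrac29\,4^{-j}X^2.$$

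By (21), $\|x-x^*\|_\infty\le\frac43X$. The left side is therefore at most $\frac43\sqrt m\,X\|F_0(x)\|$. It follows that

$$\|F_0(x)\|\ge\frac{4^{-j}X}{6\sqrt m}\ge\frac{4^{-j}h_j}{6\sqrt m}=\frac{16^{-j}D}{8m}.$$

Since $3/128>1/43$ and $j\le\lfloor(N-1)/m\rfloor$, this proves (19).

*The evaluation count.* Suppose that $N$ evaluations always suffice. If $N\le n$, then (19) gives $\kappa<43N^{1+a}$, and so $\Psi\le K\le43N$. If $N>n$, then (19) gives $K\le43n\,16^{N/n}$. In this case $1+K/n\le704^{N/n}$, and so $\Psi\le7N$. Since $N\ge1$, both cases yield $1+\Psi\le44N$. $\square$

**Remark 3.** The right side of (19) is at least $LDN^{-1-a}16^{-N/n}/43$, which has the same form as (17).

**Remark 4.** Take $a=0$ and $L=2$. By (18) and $\|V\|^2\le8/3$, the map constructed above satisfies $(F(x)-F(y))^T(x-y)\ge\frac12\|F(x)-F(y)\|^2$, so $I-F$ is nonexpansive. Conversely, the identity minus a nonexpansive map is monotone and 2-Lipschitz. Hence, for nonexpansive maps of $\mathbb R^n$ with a fixed point within distance $D$ of $x_0$, the deterministic complexity of reaching fixed point residual $\varepsilon$ is $\Theta(1+n\log(1+D/(n\varepsilon)))$.

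## 5. Conclusions

For Lipschitz monotone equations with a known bound on the distance to a solution, the deterministic evaluation complexity is $\Theta(1+n\log(1+\kappa/n))$ in every dimension. Under (A3), it is $\Theta_a(1+n\log(1+\kappa^{1/(1+a)}/n))$. One derivative-free method attains all these bounds without knowing $L$, $a$ or $P$.

These results concern evaluations of $F$ only. Algorithm 1 stores its hyperplanes and assumes exact moments of the densities $\pi_k$, and its constants are large. We do not claim that it is cheaper in arithmetic or storage than the method of [4]. It remains open here whether an inexpensive update attains the same bounds, and whether the lower bound extends to randomized methods.
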